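\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,paralist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\bD}{\bar{\Delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Independent Noise Can Trap the Non-Uniform Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-uniform Physarum dynamics
\[ \dot{x}_e = a_e(t)\left(\abs{q_e} - x_e\right), \]
every edge of a network adapts its capacity $x_e$ to the electrical flow $q_e$ with its own reactivity $a_e(t)$. Karrenbauer, Kolev, and Mehlhorn proved convergence to the shortest path for all constant positive reactivities and suggested that the dynamics is robust against noise in the reactivities. We show that even independent, identically distributed noise can destroy optimality.

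Let the $a_e$ be independent copies of a mixing process $a$ that is bounded, is bounded away from zero, and has a time-independent marginal, integrable covariances, and positive long-run variance. The noise may be arbitrarily weak and arbitrarily fast. Let
\[ R = \E[a]\cdot\E[1/a] > 1 \]
be the ratio of its arithmetic and harmonic means. For every $\rho < R$ we construct a series-parallel graph in which the dynamics, started in a suitable open set, converges with probability as close to one as desired to a path at least $\rho$ times as long as the shortest.

We also show that $R$ is the right constant for series-parallel graphs and fast block noise. If all reactivities are redrawn independently every $\tau$ time units, then the worst ratio that occurs with positive probability on these graphs tends to $R$ as $\tau \to 0$.
\end{abstract}

\section{Introduction}

The \emph{Physarum dynamics}~\cite{TKN} models how the slime mold Physarum polycephalum finds the shortest path between two food sources~\cite{NYT}. The tubes of an organism do not all adapt at the same speed, nor at a constant one. This paper asks what happens when their speeds fluctuate at random.

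Let $G$ be a connected undirected graph with a source, a sink, and edge lengths $c_e > 0$. We write $c(P)$ for the length of a simple source-sink path $P$ and $\opt$ for the minimum such length. A vector $x > 0$ of capacities defines conductances $x_e/c_e$. Let $q$ be the electrical flow of value one from the source to the sink, and let $\En$ be its energy, which is also the potential difference between the terminals. The \emph{non-uniform Physarum dynamics} is
\begin{equation}\label{NUPD}
 \dot{x}_e = a_e(t)\left(\abs{q_e} - x_e\right).
\end{equation}
Throughout, the reactivities $a_e(t)$ lie in an interval $[a_-,a_+]$ with $0 < a_- < a_+ < \infty$. We say that $x$ \emph{converges to the path} $P$ if $x(t)$ tends to the indicator vector of $P$. Karrenbauer, Kolev, and Mehlhorn proved the following, in the more general setting of basis pursuit.

\begin{theorem}[\cite{KKM}]\label{known}
Let distinct source-sink paths have distinct lengths, let $x(0) > 0$, and let the $a_e$ be Lipschitz-continuous. Then $L = \En + c^T x$ is non-increasing and $x$ converges to a path. If the $a_e$ are non-decreasing, in particular if they are constant, this path is the shortest.
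\end{theorem}

They interpret their results as robustness against noise in the reactivities, and they ask whether the monotonicity assumption is needed. We consider noise that is independent across edges, has the same law on every edge, and does not depend on the state.

A \emph{noise} is a random process $(a(t))_{t \in \R}$ with values in $[a_-,a_+]$, whose paths are right-continuous with left limits, and which has the following properties.
\begin{compactenum}[(N1)]
\item All $a(t)$ have the same distribution. For some $\tau > 0$, the time shift by $\tau$ preserves the law of the process and is mixing.
\item $\abs{\Cov(a(s),a(t))} \le \chi(t-s)$ for an integrable function $\chi$. The long-run variance $\sigma^2 = \int_\R \Cov(a(s),a(t))\,dt$ is positive and does not depend on $s$.
\end{compactenum}
The simplest example is \emph{block noise}, which is constant on each interval $[n\tau,(n+1)\tau)$, with values drawn independently from a distribution that is not a point mass. One may also redraw the value at the points of a Poisson process. A moving average of the latter process is a noise with Lipschitz paths, so the first part of Theorem~\ref{known} applies to it.

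From now on \emph{the $a_e$ are independent copies of one noise}, and
\[ \bar{a} = \E[a(0)], \qquad R = \E[a(0)]\cdot\E[1/a(0)]. \]
By Jensen's inequality, $R > 1$. Our main result is proved in Section~\ref{lower}.

\begin{theorem}\label{main}
For every noise and every $\rho$ with $1 < \rho < R$, there is an outerplanar two-terminal series-parallel graph with positive integer lengths such that:
\begin{compactenum}[(a)]
\item Distinct source-sink paths have distinct lengths, and the terminals are joined by an edge $o$ with $c_o \ge \rho\cdot\opt$.
\item For every $\eta > 0$ there is a non-empty open set $U$ of positive vectors such that, with probability at least $1-\eta$, every solution of~\eqref{NUPD} with $x(0) \in U$ converges to the path $o$.
\end{compactenum}
\end{theorem}

The effect needs randomness in both time and space. If each edge draws its reactivity once, Theorem~\ref{known} gives the shortest path. If all edges share one realization of the noise, \eqref{NUPD} is a time change of the uniform dynamics, and again the shortest path is found. Under independent noise, however, no universal approximation factor holds. If $a(0)$ is uniform on $\{1,\kappa\}$, then $R = (1+\kappa)^2/(4\kappa)$, no matter how quickly the values are redrawn.

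In Section~\ref{upper} we prove an upper bound.

\begin{theorem}\label{converse}
Consider block noise with block length $\tau$, and let
\[ k = \max(1,a_+\tau)\,e^{a_+\tau/2}, \qquad R_k = \bar{a}\cdot\frac{\E[a(0)^{-k}]}{\E[a(0)^{1-k}]}. \]
On every two-terminal series-parallel graph and for every fixed $x(0) > 0$, almost surely:
\begin{compactenum}[(a)]
\item $\limsup_{T \to \infty} \frac{1}{T}\int_0^T \En\,dt \le R_k\cdot\opt$.
\item If $x$ converges to a path $P$, then $c(P) \le R_k\cdot\opt$.
\end{compactenum}
\end{theorem}

Since $R_1 = R$, the two theorems match in the limit of fast noise.

\begin{corollary}\label{sharp}
Fix the distribution of the values of a block noise. Let $\rho^*(\tau)$ be the supremum of $c(P)/\opt$ over all two-terminal series-parallel instances, all $x(0) > 0$, and all paths $P$ to which $x$ converges with positive probability. Then $R \le \rho^*(\tau) \le R_k$, and hence $\lim_{\tau \to 0}\rho^*(\tau) = R$.
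\end{corollary}

For example, let $a(0)$ be uniform on $\{1-\delta,1+\delta\}$. Then $R = 1/(1-\delta^2)$ and $R_k = 1 + k\delta^2 + O(\delta^4)$. So $\rho^*(\tau) = 1 + \Theta(\delta^2)$ for every fixed $\tau$ as $\delta \to 0$.

Some of our tools are classical. Lemma~\ref{comparison}(a) is the principle of Crandall and Tartar~\cite{CT} that monotone maps commuting with translations are non-expansive. The stationary solution in Lemma~\ref{stationary} is obtained by the backward scheme of Loynes~\cite{Loynes}. The central step, Lemma~\ref{cascade}, is inspired by the degeneracy of multiplicative cascades~\cite{KP}. In our cascade each factor depends on the preceding ones through a differential equation, so a different proof is needed. Lemma~\ref{sensitivity} starts from the orthogonality of circulations and potential differences, known in circuit theory as Tellegen's theorem.

Section~\ref{background} discusses earlier work and the idea of the construction. Sections~\ref{lower} and~\ref{upper} contain the proofs, and Section~\ref{open} lists open problems.

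\section{Background}\label{background}

\subsection{Convergence without Noise}

For $a_e \equiv 1$, convergence to the shortest path in every graph was proved in~\cite{BMV} and extended to basis pursuit in~\cite{BBKKM}. Edge-dependent rates were proposed in~\cite{Risk} to explain the behavior of the mold under uneven lighting. The function $L$ is due to~\cite{FDCP}; the paper~\cite{KKM} observed that it decreases for all reactivities. The directed dynamics $\dot{x}_e = a_e(q_e - x_e)$ converges to the optimum for constant reactivities~\cite{FKKM}. Non-linear, time-independent responses are treated in~\cite{Bonifaci,KKM,Multi}.

\subsection{Noise}

The papers~\cite{MAN,FMM} add a stochastic force to the adaptation equation and study its influence on the network that is selected. Noise in the reactivities is milder. It leaves every fixed point in place, and $L$ decreases along every sample path. In population dynamics, random switching between two environments that both favor one species can lead to the extinction of that species~\cite{BL}. Theorem~\ref{main} is a phenomenon of this kind. We know of no earlier result on~\eqref{NUPD} with independently fluctuating reactivities.

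\subsection{Why a Shorter Path Can Lose}

This subsection is informal. Consider a path of many equal edges. When no voltage is applied, its edges decay separately, at the long-run rate $\bar{a}$. During a short and very strong burst of voltage, they have to grow in step, because an edge that gets ahead loses its share of the voltage. The slow edges then take the larger shares, and the path responds with the \emph{harmonic} mean $\bar{a}/R$ of the reactivities. Suppose that the voltage per unit length has average $\rho$ and arrives only in rare bursts. Then the path grows at rate about $\rho\bar{a}/R - \bar{a}$, which is negative for $\rho < R$.

The difficulty is that the voltage between the terminals converges, so the network has to make the bursts out of noise that may be very weak. We bypass an edge by two edges in series. They split its voltage in a slightly random proportion. We bypass each of them in the same way, and continue for many levels. We tune the lengths so that each level decays a little faster than the one before, and hence does not act back on it. The product of many slightly random proportions turns out to be concentrated on rare bursts.

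\section{The Proof of Theorem~\ref{main}}\label{lower}

\subsection{Preliminaries}

Let $C_e = x_e/c_e$ and $u_e = \ln C_e$. Let $\Delta_e = \abs{q_e}/C_e$ be the potential drop across $e$, and let $\lambda_e = \Delta_e/c_e$. Then~\eqref{NUPD} reads
\begin{equation}\label{logform}
 \dot{u}_e = a_e(\lambda_e - 1).
\end{equation}
Solutions are absolutely continuous, and equations between derivatives hold almost everywhere. The right-hand side of~\eqref{NUPD} is locally Lipschitz in $x$, uniformly in $t$. Since $\abs{q_e} \le 1$, we have $x_e(0)e^{-a_+t} \le x_e(t) \le \max(1,x_e(0))$. So the solution is unique and exists for all $t \ge 0$. Multiplying all lengths by a common factor does not change $x$, $q$, or $\lambda$. We put $\kappa = a_+/a_-$.

A change of the time unit multiplies the noise by a constant and preserves $R$. In this section we therefore assume $\tau = 1$. Our probability space carries countably many independent copies of the noise. Their joint shift $S$ by one time unit is mixing, so all its positive powers are ergodic. A process $Y$ is called \emph{stationary} if $Y(t+1,\omega) = Y(t,S\omega)$. For bounded stationary $Y$, the ergodic theorem gives
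\begin{equation}\label{ergodic}
 \frac{1}{T}\int_0^T Y\,dt \;\longrightarrow\; \avg{Y} := \E\int_0^1 Y\,dt \qquad \text{almost surely as } T \to \pm\infty.
\end{equation}
When $1/h$ is a positive integer, we write $a^h(t) = a(h\lceil t/h\rceil)$. This process is constant between consecutive points of $h\Z$, and $a^h(t) \to a(t)$ as $h \to 0$.

\subsection{The Path Equation}

Suppose that a potential drop $\Delta(t)$ is applied to an isolated path of $N$ edges, each of length $y$. With the \emph{input} $r = \Delta/y$, equation~\eqref{logform} becomes
\begin{equation}\label{path}
 \dot{u}_i = a_i\left(r\,\theta_i(u) - 1\right), \qquad \theta_i(u) = \frac{e^{-u_i}}{\sum_{l=1}^N e^{-u_l}}.
\end{equation}
Inputs will be bounded and non-negative. Adding the same constant to all coordinates of a solution gives a solution. We use~\eqref{path} with $N = 2$ and with one large value of $N$. For $N = 2$, let $w = u_2 - u_1$. Then $\theta_1(u) = \theta(w) := 1/(1+e^{-w})$ and
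\begin{equation}\label{weq}
 \dot{w} = r\left(a_2(1-\theta(w)) - a_1\theta(w)\right) + a_1 - a_2.
\end{equation}
Conversely, every solution of~\eqref{weq} comes from a solution of~\eqref{path}. The \emph{defect} of an absolutely continuous function $u$ is $\df_i(u) = \dot{u}_i - a_i(r\,\theta_i(u) - 1)$.

\begin{lemma}\label{comparison}
Let $u,v\colon [0,T] \to \R^N$ be absolutely continuous, and let $\zeta \ge 0$ be integrable.
\begin{compactenum}[(a)]
\item If $\df_i(u) - \df_i(v) \le \zeta$ for all $i$, then
\[ \max_i\,(u_i - v_i)(T) \le \max_i\,(u_i - v_i)(0) + \int_0^T \zeta\,dt. \]
\item If $N = 2$ and $\abs{\df_i(u) - \df_i(v)} \le \zeta$ for $i = 1,2$, then
\[ a_-\int_0^T r\,\abs{\theta_1(u) - \theta_1(v)}\,dt \le \|u(0) - v(0)\|_\infty + \int_0^T \zeta\,dt. \]
\end{compactenum}
\end{lemma}
\begin{proof}
(a) At almost every time, the derivative of the maximum is $\dot{u}_i - \dot{v}_i$ for a maximizing index $i$. For this index, $u_i - u_l \ge v_i - v_l$ for all $l$. Hence $\theta_i(u) \le \theta_i(v)$ and $\dot{u}_i - \dot{v}_i \le \zeta$.

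(b) Let $w = u_2 - u_1$ and $w' = v_2 - v_1$. Since $\theta$ is increasing, the form of~\eqref{weq} gives
\[ \frac{d}{dt}\abs{w - w'} \le -(a_1 + a_2)\,r\,\abs{\theta(w) - \theta(w')} + 2\zeta. \]
Integrate, and use $\abs{w(0) - w'(0)} \le 2\|u(0) - v(0)\|_\infty$.
\end{proof}

\begin{lemma}\label{stationary}
Let $r > 0$ be bounded and stationary. Then~\eqref{weq} has an almost surely unique stationary solution $w$, and it is a measurable function of $(r,a_1,a_2)$. Exchanging $a_1$ and $a_2$ replaces $w$ by $-w$.
\end{lemma}
\begin{proof}
Choose $w_0 > 0$ with $1 - \theta(w_0) \le a_-/(4a_+)$, and let $z_\pm = \pm(a_1 - a_2) - a_-r/2$. The right-hand side of~\eqref{weq} is at most $z_+$ if $w \ge w_0$, and at least $-z_-$ if $w \le -w_0$. Since $\avg{z_\pm} < 0$, the processes
\[ Z_\pm(t) = \sup_{s \le t}\int_s^t z_\pm \]
are almost surely finite by~\eqref{ergodic}. They are non-negative, Lipschitz, and stationary, and $\dot{Z}_\pm \ge z_\pm$. Thus $w_0 + Z_+$ is a supersolution of~\eqref{weq} and $-w_0 - Z_-$ is a subsolution. The solution started at time $-n$ from the value $w_0 + Z_+(-n)$ stays between the two. Its value at any fixed time therefore decreases with the integer $n$ and is bounded below. The limit is stationary, and it solves~\eqref{weq} by dominated convergence.

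If $w$ and $w'$ are stationary solutions, Lemma~\ref{comparison}(b) and~\eqref{ergodic} give $\avg{r\,\abs{\theta(w) - \theta(w')}} = 0$. So $w = w'$ almost surely. The last claim follows from uniqueness and $\theta(-w) = 1 - \theta(w)$.
\end{proof}

\subsection{The Network}

Fix $\rho'$ with $\rho < \rho' < R$. For independent copies $a_1,\dots,a_N$ of the noise, let
\[ \mu_N = \E\left[\frac{N}{\sum_i 1/a_i(0)}\right]. \]
By the law of large numbers, $\mu_N \to \bar{a}/R$. Fix $N \ge 2$ with $\rho'\mu_N < \bar{a}$, and put
\begin{equation}\label{epsilon}
 \epsilon = (\bar{a} - \rho'\mu_N)/5.
\end{equation}

The graph depends on a depth $d$, to be chosen later. Its \emph{inner edges} are the words $e$ over $\{1,2\}$ with at most $d$ letters; the number of letters is the \emph{level} of $e$. The empty word is the edge $o$. It joins the terminals and has length $c_o = 1$. The endpoints of an inner edge $e$ of level less than $d$ are also joined by a new path with the two edges $e1$ and $e2$. The endpoints of an inner edge $e$ of level $d$ are also joined by a new path with $N$ edges, called \emph{leaves}. In both cases the new edges are the \emph{children} of $e$, and they have a common length $y_e$. The graph is outerplanar and series-parallel. The leaves together form a source-sink path.

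We first study an idealization in which children have no influence on their parent. Its potential drops are stationary processes $\bD_e$ with values in $(0,1]$, defined for all words $e$. Put $\bD_o = 1$. Given $\bD_e$, let $w_e$ be the stationary solution of~\eqref{weq} for the input $\bD_e/y_e$ and the reactivities $a_{e1},a_{e2}$, and put
\[ \bD_{e1} = \theta(w_e)\,\bD_e, \qquad \bD_{e2} = (1 - \theta(w_e))\,\bD_e. \]
The \emph{growth rate} of $e$ is $\gamma_e = \avg{a_e(\bD_e/c_e - 1)}$. In particular, $\gamma_o = 0$.

\begin{lemma}\label{continuity}
Each $\bD_e$ depends continuously on the lengths, in the seminorm $\avg{\abs{\cdot}}$. Hence $\gamma_e$ is a continuous function of the lengths.
\end{lemma}
\begin{proof}
Let $r,r'$ be positive bounded stationary inputs, and let $u,u'$ correspond to their stationary solutions. With respect to $r$, the defect of $u'$ is at most $a_+\abs{r - r'}$ in absolute value. Lemma~\ref{comparison}(b) and~\eqref{ergodic} give $\avg{\abs{r\,\theta_i(u) - r'\theta_i(u')}} \le (1+\kappa)\avg{\abs{r - r'}}$. The claim follows by induction on the level.
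\end{proof}

For now, all edges of level $j$ receive the same length $2^{-j}\ell_j$. Let $\F_j$ be generated by the entire paths of the reactivities of levels at most $j$. For the word $1^j = 1\cdots1$, put
\[ D_j = 2^j\,\bD_{1^j}. \]
For $e$ of level $j$, the reactivities $a_{e1},a_{e2}$ are exchangeable and independent of $\F_j$, and exchanging them exchanges $\bD_{e1}$ and $\bD_{e2}$. This has two consequences. First, by induction, the law of $(a_e,\bD_e)$ depends only on the level of $e$, and so does $\gamma_e$. Second,
\begin{equation}\label{martingale}
 \E[D_{j+1}(t) \mid \F_j] = D_j(t), \qquad \E[D_j(t)] = 1.
\end{equation}

When we discuss the step from level $j$ to level $j+1$, we write $a_1,a_2$ for the reactivities of the children of $1^j$, and $w$ for $w_{1^j}$. The input is $r = 2D_j/\ell_{j+1}$, and $D_{j+1} = 2\theta(w)D_j$. The growth rate of level $j+1$ is $\avg{a_1D_{j+1}}/\ell_{j+1} - \bar{a}$, where $a_- \le \avg{a_1D_{j+1}} \le a_+$. By Lemma~\ref{continuity}, this rate takes every value in $(-\bar{a},\infty)$ as $\ell_{j+1}$ varies. We choose $\ell_1,\ell_2,\dots$ successively so that
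\begin{equation}\label{tuning}
 \gamma_e = -(2 - 1/j)\,\epsilon \qquad \text{for all $e$ of level $j \ge 1$.}
\end{equation}
These rates decrease strictly and lie in $(-2\epsilon,-\epsilon]$. As $2\epsilon < \bar{a}/2$, we obtain
\begin{equation}\label{lengths}
 \avg{a_1D_{j+1}} \le (\bar{a} - \epsilon)\,\ell_{j+1}, \qquad 1/\kappa \le \ell_{j+1} \le 2\kappa.
\end{equation}

\subsection{The Cascade}

Although $D_j$ has mean one, its mass on any fixed interval tends to zero. Property (N2) is used only for this step, through the following estimate.

\begin{lemma}\label{variance}
For every $\beta > 0$ there is a $\nu > 0$ such that, for all sufficiently large $T$, every deterministic function $f$ with $\int_0^T f \ge \beta T$ and $\int_0^T \abs{f} \le 2T$ satisfies $\Var\int_0^T af \ge \nu T$.
\end{lemma}
\begin{proof}
Let $X = \int_0^T af$ and $Y = \int_{-T}^{2T} a$. By (N2), for large $T$,
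\[ \Cov(X,Y) \ge \sigma^2\beta T - 2T\int_{\abs{t} \ge T}\chi \ge \sigma^2\beta T/2, \qquad \Var\,Y \le 3T\int_\R \chi. \]
Now use $\Var\,X \ge \Cov(X,Y)^2/\Var\,Y$.
\end{proof}

\begin{lemma}\label{cascade}
For every $T > 0$, $\int_0^T D_j\,dt \to 0$ almost surely as $j \to \infty$.
\end{lemma}
\begin{proof}
For a bounded interval $I$, the sequence $M_j(I) = \int_I D_j$ is a non-negative martingale by~\eqref{martingale}. It converges almost surely to a finite limit $M(I)$. Let $m_n = M([n,n+1])$. Then $m_n = m_0 \circ S^n$, and $m := \E[m_0] \le 1$. We have to show that $m = 0$, so assume $m > 0$. By~\eqref{lengths}, we may let $j$ run through a subsequence along which $\ell_{j+1}$ tends to some $\ell > 0$. Put $\beta = \epsilon/(2\bar{a})$.

\medskip\noindent
\emph{Step 1. For every positive integer $T$ and $i = 1,2$,}
\begin{equation}\label{small}
 \int_0^T a_i\,(D_{j+1} - D_j)\,dt \to 0 \quad \text{in probability.}
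\end{equation}
Replace $a_i$ by $a_i^h$. The integral is then at most $a_+\sum_I \abs{M_{j+1}(I) - M_j(I)}$ in absolute value, where $I$ ranges over the $T/h$ grid intervals. This sum tends to zero almost surely. Since $\abs{D_{j+1} - D_j} \le D_j$ and $a_i$ is independent of $D_j$, the replacement causes an expected absolute error of at most $\E\int_0^T \abs{a - a^h}$. This bound does not depend on $j$ and tends to zero with $h$.

\medskip\noindent
\emph{Step 2. We have $m \le (1 - 2\beta)\ell$.} Fix $K > 0$, and let $J_j$ be the indicator of the event $M_j([0,1]) \le K$. On this event, the integral in~\eqref{small} with $T = 1$ is bounded by $a_+K$. By~\eqref{lengths}, bounded convergence, and independence,
\[ (\bar{a} - \epsilon)\,\ell_{j+1} \ge \E\Big[J_j\int_0^1 a_1D_{j+1}\Big] = \E\Big[J_j\int_0^1 a_1D_j\Big] + o(1) = \bar{a}\,\E\big[J_jM_j([0,1])\big] + o(1). \]
Fatou's lemma gives $(\bar{a} - \epsilon)\ell \ge \bar{a}\,\E[m_0\mathbf{1}_{m_0 < K}]$. Let $K \to \infty$.

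\medskip\noindent
\emph{Step 3. Surviving mass keeps $w$ bounded.} Choose $B > 1$ such that $p := \Pr(1/B < m_0 < B) > 0$. For a positive integer $T$, let $H_j \in \F_j$ be the event that
\[ M_j([0,1]) \in (1/B,B), \quad M_j([T,T+1]) \in (1/B,B), \quad M_j([0,T]) < (1-\beta)\,\ell_{j+1}T. \]
Let $H$ be the same event with $M$ and $\ell$ in place of $M_j$ and $\ell_{j+1}$. By mixing, the ergodic theorem, and Step~2, $\Pr(H) \to p^2$ as $T \to \infty$. All the inequalities are strict, so for every sufficiently large fixed $T$,
\begin{equation}\label{positive}
 \liminf_j \Pr(H_j) \ge \Pr(H) > 0.
\end{equation}

By~\eqref{weq} and~\eqref{lengths}, $\abs{\dot{w}} \le a_+(2\kappa D_j + 1)$. Put $B' = a_+(2\kappa B + 1) + \ln 3$, which does not depend on $T$. Suppose that $H_j$ occurs and $\abs{w(0)} > B'$. Then $\abs{w} > \ln 3$ throughout $[0,1]$. So $2\theta(w) - 1$ has constant sign there and absolute value at least $1/2$. It follows that
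\[ \abs{M_{j+1}([0,1]) - M_j([0,1])} \ge 1/(2B). \]
The probability of this tends to zero, because the martingale converges. The same argument applies to $[T,T+1]$. Hence
\begin{equation}\label{tight}
 \Pr\big(H_j \text{ and } \abs{w(T) - w(0)} > 2B'\big) \to 0.
\end{equation}

\medskip\noindent
\emph{Step 4. The noise makes $w$ wander.} Let $f_j = 1 - D_j/\ell_{j+1}$ and $X_j = \int_0^T (a_1 - a_2)f_j\,dt$. We have $r\,\theta(w) = D_{j+1}/\ell_{j+1}$ and $r(1 - \theta(w)) = (2D_j - D_{j+1})/\ell_{j+1}$. So~\eqref{weq} becomes
\[ \dot{w} = (a_1 - a_2)f_j - (a_1 + a_2)\,\frac{D_{j+1} - D_j}{\ell_{j+1}}. \]
By Step~1, $X_j - (w(T) - w(0)) \to 0$ in probability. On $H_j$ we have $\int_0^T f_j \ge \beta T$ and $\int_0^T \abs{f_j} \le 2T$, and in particular $\abs{X_j} \le 2a_+T$. Thus~\eqref{positive} and~\eqref{tight} imply
\[ \limsup_j \E[X_j^2 \mid H_j] \le (2B' + 1)^2. \]
On the other hand, $f_j$ is $\F_j$-measurable, and $a_1,a_2$ are independent copies of the noise that are independent of $\F_j$. Lemma~\ref{variance} gives $\E[X_j^2 \mid \F_j] \ge 2\nu T$ on $H_j$. For large $T$, this is a contradiction.
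\end{proof}

\subsection{The Leaves}

Let $e$ have level $d$, and let $\bar{u}$ solve the path equation~\eqref{path} for its $N$ children, with input $\bD_e/y_e$ and $\bar{u}(0) = 0$. For a positive integer $T$, put $\Gamma = \max_i \bar{u}_i(T)$. To each child $f$ of $e$ we assign the rate $\gamma_f = \E[\Gamma]/T$.

Comparing $\bar{u}$ with the solution restarted from $0$ at time $nT$, Lemma~\ref{comparison}(a) gives
\[ \max_i \bar{u}_i((n+1)T) \le \max_i \bar{u}_i(nT) + \Gamma \circ S^{nT}. \]
Since $S^T$ is ergodic and $\bar{u}$ has a bounded derivative,
\begin{equation}\label{leafrate}
 \limsup_{t \to \infty}\, \max_i \bar{u}_i(t)/t \le \gamma_f \qquad \text{almost surely.}
\end{equation}
By Lemma~\ref{comparison}(a) again, changing the input from $r$ to $r'$ changes $\Gamma$ by at most $a_+\int_0^T \abs{r - r'}$. So by Lemma~\ref{continuity}, for fixed $d$ and $T$, the rate $\gamma_f$ is continuous in the lengths.

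We give every leaf the length $2^{-d}/(N\rho')$. The path of leaves then has length $1/\rho'$.

\begin{lemma}\label{leaves}
There are positive integers $T$ and $d$ such that $\gamma_f \le -2\epsilon$ for every leaf $f$.
\end{lemma}
\begin{proof}
By symmetry it suffices to consider the children of $1^d$. Their input is $r = N\rho'D_d$. We bound $\Gamma$ in two ways. From $\theta_i \le 1$ we get
\begin{equation}\label{quiet}
 \Gamma \le a_+N\rho'\int_0^T D_d\,dt - \min_i\int_0^T a_i\,dt.
\end{equation}
For the second bound, let
\[ \Theta_h = \frac{N}{\sum_l 1/a_l^h}\cdot\max_i \frac{a_i}{a_i^h}. \]
This stationary process is independent of $D_d$, and $\avg{\Theta_h} \to \mu_N$ as $h \to 0$ by bounded convergence. On a grid interval $[t_0,t_0+h]$, put
\[ v_i(t) = \ln a_i(t_0 + h) + \rho'\int_{t_0}^t D_d\,\Theta_h. \]
Inside this interval, $\theta_i(v) = (1/a_i^h)/\sum_l (1/a_l^h)$. Hence $a_i\,r\,\theta_i(v) \le \rho'D_d\Theta_h = \dot{v}_i$, and $\df_i(v) \ge 0$. By Lemma~\ref{comparison}(a), $\max_i \bar{u}_i$ increases over the interval by at most $\ln\kappa + \rho'\int_{t_0}^{t_0+h} D_d\Theta_h$. Summing over the intervals yields
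\begin{equation}\label{burst}
 \Gamma \le \rho'\int_0^T D_d\,\Theta_h\,dt + \frac{T\ln\kappa}{h}.
\end{equation}
We bound $\Gamma + \min_i\int_0^T a_i$ by means of~\eqref{quiet} if $\int_0^T D_d \le 1$, and by means of~\eqref{burst} otherwise. Taking expectations and using $\E[D_d(t)] = 1$, we obtain
\[ \gamma_f \le \rho'\avg{\Theta_h} + \frac{1}{T}\Big(a_+N\rho' - \E\min_i\int_0^T a_i\Big) + \Big(a_+ + \frac{\ln\kappa}{h}\Big)\Pr\Big(\int_0^T D_d > 1\Big). \]
Choose $h$ so that the first term is at most $\rho'\mu_N + \epsilon$. By~\eqref{ergodic}, choose $T$ so that the second is at most $-\bar{a} + \epsilon$. Neither term depends on $d$. By Lemma~\ref{cascade}, choose $d$ so that the third is at most $\epsilon$. By~\eqref{epsilon}, the sum is at most $-2\epsilon$.
\end{proof}

Fix these values of $T$ and $d$. By~\eqref{tuning} and Lemma~\ref{leaves},
\begin{equation}\label{order}
 \gamma_f < \gamma_e \qquad \text{whenever $f$ is a child of $e$.}
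\end{equation}

\subsection{Convergence to the Long Path}

We return to the true dynamics~\eqref{NUPD}. For $g > 0$, let $U_g$ be the set of all $x > 0$ such that $1/2 < x_o < 1$, $\abs{u_f - u_{f'}} < 1$ for all siblings $f,f'$, and $u_f < u_e - g$ whenever $f$ is a child of $e$. This set is open and non-empty.

\begin{lemma}\label{trap}
Let the lengths $y_e$ be any positive numbers for which~\eqref{order} holds. There is an almost surely finite random variable $g_0$ such that, if $g > g_0$, every solution with $x(0) \in U_g$ converges to the path $o$.
\end{lemma}
\begin{proof}
Choose $\alpha > 0$ such that $\gamma_f \le \gamma_e - 3\alpha$ whenever $f$ is a child of $e$. Let $x(0) \in U_g$, and let $t^* \in (0,\infty]$ be maximal such that
\begin{equation}\label{bootstrap}
 u_f(t) - u_e(t) \le -\alpha t \qquad \text{for all $t < t^*$ and all such pairs $e,f$.}
\end{equation}
Below, $t < t^*$. The constants in $O(\cdot)$ are almost surely finite random variables. They depend on the graph and the reactivities, but not on $g$, $x(0)$, or $t$. A function is \emph{negligible} if the integral of its absolute value over $[0,t^*)$ is $O(1)$.

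An edge $e$ and its descendants meet the rest of the graph only in the endpoints of $e$. Let $\hat{C}_e$ be the effective conductance of this subnetwork between these endpoints. For any child $f$ of $e$, we have $C_e \le \hat{C}_e \le C_e + \hat{C}_f$. Following one branch down to a leaf and using~\eqref{bootstrap}, we get
\begin{equation}\label{effective}
 1 \le \hat{C}_e/C_e \le 1 + (d+1)e^{-\alpha t}.
\end{equation}

We claim that $\Delta_e - \bD_e$ is negligible for every inner edge $e$, and we begin with $o$. By~\eqref{effective}, $\abs{q_o} = C_o/\hat{C}_o$ lies in $[1/(d+2),1]$, and $1 - \abs{q_o}$ is negligible. Hence $x_o$ also stays in $[1/(d+2),1]$. Integrating~\eqref{NUPD} gives
\[ a_-\int_0^t (1 - x_o) \le 1 + a_+\int_0^t (1 - \abs{q_o}), \]
so $1 - x_o$ is negligible. Since $\Delta_o = \abs{q_o}/x_o$, the function $\Delta_o - 1$ is negligible. Moreover, all drops are at most $\Delta_o \le d+2$.

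Suppose that the claim holds for $e$, and let $u$ be the vector of the $u_f$ for the children $f$ of $e$. The drop $\Delta_e$ is divided among the children in proportion to $1/\hat{C}_f$. The functions $\theta_f$ are Lipschitz, so~\eqref{effective} gives
\begin{equation}\label{split}
 \Delta_f = \Delta_e\,\theta_f(u) + O(e^{-\alpha t}).
\end{equation}
With respect to the input $\bD_e/y_e$, the defect of $u$ is $a_f(\Delta_f - \bD_e\theta_f(u))/y_e$. It is therefore negligible. If $e$ has level less than $d$, compare $u$ with a solution of~\eqref{path} that corresponds to $w_e$. After adding a constant to the latter, their initial distance is at most $1 + \abs{w_e(0)}$. By Lemma~\ref{comparison}(b), $\bD_e\theta_f(u) - \bD_f$ is negligible. By~\eqref{split}, so is $\Delta_f - \bD_f$. This proves the claim.

For every inner edge $e$, the claim together with~\eqref{logform} and~\eqref{ergodic} now gives
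\[ \abs{u_e(t) - u_e(0) - \gamma_e t} \le \alpha t + O(1). \]
We have also seen that each family of leaves has negligible defect. By Lemma~\ref{comparison}(a) and~\eqref{leafrate}, and because siblings start within distance one, every leaf $f$ satisfies
\[ u_f(t) - u_f(0) \le (\gamma_f + \alpha)t + O(1). \]
Consequently there is an almost surely finite $g_0$, which does not depend on $g$ or $x(0)$, such that
\[ u_f(t) - u_e(t) \le -\alpha t - g + g_0 \]
whenever $f$ is a child of $e$ and $t < t^*$. If $g > g_0$, a finite value of $t^*$ would contradict maximality, by continuity. So $t^* = \infty$. By~\eqref{bootstrap}, all capacities other than $x_o$ tend to zero. The function $1 - x_o$ is integrable and Lipschitz, so $x_o \to 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the lengths chosen above, \eqref{order} holds and the path of leaves is shorter than $1/\rho$. By continuity, both conditions hold on an open set of vectors $(y_e)$.

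Every simple source-sink path arises from $o$ by repeatedly replacing an edge by its children. If $Q$ is the set of replaced edges and $n_e$ is the number of children of $e$, the path has length $1 + \sum_{e \in Q}(n_ey_e - c_e)$. The affine map $(y_e) \mapsto (n_ey_e - c_e)$ is triangular and invertible. So two distinct paths have equal length only on a hyperplane. Choose a rational vector $(y_e)$ in the open set and outside these finitely many hyperplanes.

Given $\eta$, apply Lemma~\ref{trap} and take $U = U_g$ for some $g$ with $\Pr(g_0 < g) \ge 1 - \eta$. Finally, multiply all lengths by a common denominator, which does not change the dynamics.
\end{proof}

The set $U$ cannot contain all positive vectors near the indicator vector of $o$. Indeed, moving a little capacity from $o$ to a shorter path makes $L$ smaller than its value $2c_o$ at that fixed point, and $L$ never increases. In the basis pursuit setting of~\cite{KKM}, however, the start can be made uniform. Take a rational $x(0) \in U$, and multiply both $c_e$ and column $e$ of the incidence matrix by $x_e(0)$. The dynamics of the new instance is that of $x_e(t)/x_e(0)$, and it starts at the all-ones vector.

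\section{The Upper Bound for Series-Parallel Graphs}\label{upper}

The logarithmic potential argument of~\cite{KKM} gives a first bound, valid for all graphs and all noises. By~\eqref{logform}, $a_-\lambda_e \le \dot{u}_e + a_e$, and $u_e$ is bounded above. So the long-run average of $\lambda_e$ is almost surely at most $\bar{a}/a_-$. For a shortest path $P^*$,
\begin{equation}\label{energy}
 \En \le \sum_{e \in P^*} c_e\lambda_e,
\end{equation}
so the long-run average of $\En$ is at most $(\bar{a}/a_-)\,\opt$. This bound allows for the possibility that an edge receives voltage only while its reactivity is minimal. To prove Theorem~\ref{converse}, we limit the dependence of $\lambda_e$ on $a_e$.

The edges of a two-terminal series-parallel graph can be oriented so that $q > 0$ for all $x > 0$. This follows by induction over the series and parallel compositions; see also~\cite{Duffin}. On these graphs~\eqref{NUPD} thus coincides with the directed dynamics, and Theorems~\ref{main} and~\ref{converse} apply to that dynamics as well.

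\begin{lemma}\label{sensitivity}
Let the graph be two-terminal series-parallel, and let all reactivities be constant on $[0,\tau]$. Fix $x(0)$, an edge $e$, and the reactivities of all other edges. Regard $\Lambda(t) = \int_0^t \lambda_e$ as a function of $a = a_e \in [a_-,a_+]$. Then
\[ \abs{\partial_a\Lambda(\tau)} \le k\,\Lambda(\tau)/a. \]
In particular, $a^k\Lambda(\tau)$ is non-decreasing in $a$.
\end{lemma}
\begin{proof}
Scale the lengths so that $c_e = 1$. Since $q > 0$, the solution is smooth in $(t,a)$. For every edge $f$, let $\phi_f = \int_0^t \Delta_f$ and $\psi_f = \partial_a\phi_f$. Thus $\phi_e = \Lambda$. We have $q_f = C_f\dot{\phi}_f$ and $u_f = u_f(0) + a_f(\phi_f/c_f - t)$. Differentiation with respect to $a$ gives
\[ \partial_aq_f = C_f\big(\dot{\psi}_f + a_f\lambda_f\psi_f\big) + \mathbf{1}_{f=e}\,C_e\lambda_e(\Lambda - t). \]
The vector $\partial_aq$ is a circulation. Because no flow changes direction, $\phi$ and $\psi$ are vectors of potential differences. Hence $\sum_f \psi_f\,\partial_aq_f = 0$. Let $V = \sum_f C_f\psi_f^2$. Using $\dot{C}_f = a_f(\lambda_f - 1)C_f$, we obtain
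\begin{align}
 \dot{V} &= -\sum_f a_f(\lambda_f + 1)C_f\psi_f^2 - 2C_e\lambda_e(\Lambda - t)\psi_e \nonumber\\
 &\le C_e\lambda_e\left(2\,\abs{\Lambda - t}\,\abs{\psi_e} - a\psi_e^2\right). \label{Vdot}
\end{align}

Let $b = \max(1,a_+\tau)$ and $Y = C_e(0)e^{a\Lambda} = C_ee^{at} \ge C_e$. We compare $\sqrt{V}$ with
\[ F = \frac{b\sqrt{Y}\Lambda}{a}, \qquad \text{for which} \qquad \dot{F} = b\sqrt{Y}\lambda_e\left(\frac{\Lambda}{2} + \frac{1}{a}\right). \]
Suppose that $\sqrt{V} > F$ at a time $t \in (0,\tau]$; note that $F > 0$ at this time. If $\Lambda \ge t$, the bracket in~\eqref{Vdot} is at most $\Lambda^2/a$, and so
\[ \frac{d}{dt}\sqrt{V} \le \frac{Y\lambda_e\Lambda^2}{2aF} = \frac{\sqrt{Y}\lambda_e\Lambda}{2b} \le \dot{F}. \]
If $\Lambda < t$, the bracket is at most $2\tau\abs{\psi_e}$. Since $C_e\abs{\psi_e} \le \sqrt{YV}$, we get
\[ \frac{d}{dt}\sqrt{V} \le \sqrt{Y}\lambda_e\tau \le \sqrt{Y}\lambda_e\,\frac{b}{a} \le \dot{F}. \]
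Thus $\sqrt{V} - F$ does not increase while it is positive. It vanishes at time zero, so $\sqrt{V} \le F$ on $[0,\tau]$. Therefore $\abs{\psi_e} \le F/\sqrt{C_e} = b\,e^{at/2}\Lambda/a \le k\Lambda/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Fix an edge $e$. Let $\xi_n$ be its reactivity in block $n$, and let $\Lambda_n$ be the integral of $\lambda_e$ over this block. Condition on all earlier blocks and on the values of the other edges in block $n$. Then $\Lambda_n = \varphi(\xi_n)$ for a function $\varphi$ such that $a^k\varphi(a)$ is non-decreasing, by Lemma~\ref{sensitivity}. We apply Chebyshev's correlation argument. For independent copies $\xi,\xi'$ of $a(0)$,
\[ 0 \le \tfrac12\,\E\left[(\xi\xi')^{-k}(\xi - \xi')\big(\xi^k\varphi(\xi) - \xi'^k\varphi(\xi')\big)\right] = \E[\xi\varphi(\xi)]\,\E[\xi^{-k}] - \E[\varphi(\xi)]\,\E[\xi^{1-k}]. \]
Hence $\Lambda_n - (R_k/\bar{a})\,\xi_n\Lambda_n$ has non-positive conditional expectation given the earlier blocks.

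These variables are uniformly bounded. Indeed, on each block $\dot{L} = -\sum_f a_fc_fx_f(\lambda_f + 1)(\lambda_f - 1)^2$ by~\cite{KKM}, and so $c_e\lambda_e \le \En \le L(x(0))$. The strong law for bounded martingale differences gives
\[ \sum_{n < M}\Lambda_n \le \frac{R_k}{\bar{a}}\sum_{n < M}\xi_n\Lambda_n + o(M) \qquad \text{almost surely,} \]
where the sums start at $n = 0$. By~\eqref{logform}, the upper bound on $x_e$, and the law of large numbers,
\[ \sum_{n < M}\xi_n\Lambda_n = \tau\sum_{n < M}\xi_n + \ln\frac{x_e(M\tau)}{x_e(0)} \le \bar{a}\tau M + o(M). \]
Thus $\limsup_T \frac{1}{T}\int_0^T \lambda_e \le R_k$ almost surely for every edge $e$. Part (a) follows from~\eqref{energy}. If $x$ converges to $P$, the effective resistance $\En$ tends to $c(P)$, and part (b) follows from part (a).
\end{proof}

\section{Open Problems}\label{open}

The upper bound in Corollary~\ref{sharp} matches the lower bound under three assumptions:
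\begin{compactenum}[(i)]
\item the graph is series-parallel;
\item all edges redraw their reactivities at the same times;
\item the block length tends to zero.
\end{compactenum}
Without them, we only know that the worst ratio lies between $R$ and $\bar{a}/a_-$. Can a network in which flows change direction exceed $R$ under arbitrarily fast noise?

Lemma~\ref{cascade} rests on martingale convergence and gives no bound on the depth $d$. How large must a graph be for noise of amplitude $\delta$ to cause a relative error of order $\delta^2$?

Does Theorem~\ref{main} hold for graphs in which all edges start with capacity one?

Finally, consider the model of~\cite{Bonifaci} with noisy reactivities, $\dot{x}_e = a_e(t)\,x_e\,(g(\lambda_e) - 1)$. A strictly convex response function $g$ rewards bursts. Is there a response function for which sufficiently weak independent noise is harmless on every graph?

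\end{document}
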